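# A Converse to Adaptivity in Semiparametric GARCH(1,1) Type Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once the GARCH(1,1) model is written with a separate location-scale parameter, its autoregression parameters are adaptive: their information bound is the same whether or not the innovation density is known. We ask which other models have this property. The observation may be any increasing analytic transformation of the innovation, depending on a Euclidean parameter and on one exponentially weighted sum of past news. Thus mean, variance, skewness, and tails may all vary over time.

Under a local stability condition and an identification condition, adaptivity is all or nothing in models with at least three dynamic parameters. If a single function of the parameters is adaptive for all innovation densities, then so are all dynamic parameters. With exactly two dynamic parameters there is an exception.

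If all dynamic parameters are adaptive on an open parameter set, then at generic points of that set the model is generated by a Lie group of dimension at most three. Up to monotone transformations, and between isolated fixed quantiles, it is a location, a location-scale, or a Möbius model. We prove a corresponding converse for nonseparable regression.

Keywords: adaptivity, semiparametrics, GARCH, time-varying skewness, Lie algebras.

## 1 Introduction.

The innovations of financial time series are far from normal and their distribution is rarely known. One would therefore like to estimate the dynamics as precisely as if it were known. Stein (1956) gave the condition under which this can be hoped for: the parametric and semiparametric information bounds have to coincide. Adaptive estimators have since been constructed for regression slopes [Bickel (1982), Manski (1984)], ARMA coefficients [Kreiss (1987)], and nonlinear autoregressions [Koul and Schick (1997)].

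GARCH models at first seemed to fall outside this list [Engle and González-Rivera (1991)]. Linton (1993) for ARCH, and Drost and Klaassen (1997) [henceforth DK(1997)] for GARCH, showed that the obstacle lies in the parametrization. In suitable coordinates the score is a predictable matrix times the location-scale score of the innovation. The location-scale parameter then absorbs the whole loss, and the autoregression parameters are adaptive. Drost, Klaassen, and Werker (1997) developed a general theory for scores of this product form; see also Ling and McAleer (2003).

All these positive results rest on a group of transformations of the innovation [cf. Bickel, Klaassen, Ritov, and Wellner (1993), Hallin and Werker (2003), and, for pseudo-likelihood estimation, Gouriéroux, Monfort, and Zakoïan (2019)]. Empirical work has moved on to models with time-varying skewness and tails [Hansen (1994), Creal, Koopman, and Lucas (2013)], where no group is visible. The GARCH experience warns against reading much into a failed orthogonality calculation in such models. Another parametrization, or a few more nuisance parameters, might restore adaptivity. Some parameters, such as the persistence, might be adaptive even if the others are not.

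In this paper we show that, in a large class of models, the mechanism of DK(1997) is the only one. The class consists of the analytic models driven by one GARCH(1,1) type recursion, subject to a local stability condition and an identification condition. The innovation density is completely unknown; in particular, it is not assumed symmetric.

Suppose there are at least three dynamic parameters and one function of the parameters is adaptive for all densities. Then the score must have the product form, and the model must contain nuisance parameters that absorb the whole loss. If this holds on an open parameter set, a Lie group emerges, and by Lie's classification there are only three types. Two are the familiar ones and the third is the Möbius group. As an application, we exhibit a GARCH model with time-varying skewness in which no parameter is adaptive for all densities, however many parameters are added to the innovation distribution.

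The closest necessity result known to us is that of González-Rivera and Drost (1999), who fix the GARCH model and determine the densities at which there is no loss. We let the density vary and determine the model. Lie's theory has been used before to recognize invariant statistical problems [Brillinger (1963)], and we use the known fact that a small perturbation of a density can have arbitrarily large Fisher information [cf. Donoho (1988)]. The main step is to derive the product form of all scores from the adaptivity of one functional.

Section 2 introduces the model and states the all-or-nothing theorem. Section 3 classifies the adaptive models. Section 4 contains examples and extensions to regression and to arbitrary memory, and Section 5 concludes. The proofs are in the Appendix.

## 2 Information Bounds and the All-or-Nothing Theorem.

Let $\{\varepsilon_t\}$ be i.i.d. with density $g$. Consider the model

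$$y_t=T_\gamma(z_t,\varepsilon_t),\qquad z_{t+1}=\beta z_t+s(y_t), \tag{2.1}$$

with known functions $T$ and $s$ and parameter $\theta=(\gamma,\beta)\in\Gamma\times(-1,1)$, where $\Gamma\subset\mathbb R^k$ is open. The state $z_t$ lies in an open interval $\mathcal Z$.

The model of DK(1997) is $y_t=h_t^{1/2}(\mu+\sigma\varepsilon_t)$ with $h_{t+1}=1+\beta h_t+\alpha y_t^2$. Here $s(y)=y^2$ and $h_t=(1-\beta)^{-1}+\alpha z_t$. After absorbing powers of $1-\beta$ into $(\alpha,\mu,\sigma)$, it is (2.1) with

$$T_\gamma(z,e)=(1+\alpha z)^{1/2}(\mu+\sigma e). \tag{2.2}$$

Write $\partial_a$ for the derivative with respect to $\gamma$ in the direction $a\in\mathbb R^k$. Throughout, analytic means real analytic.

ASSUMPTION A The function $s$ is analytic on $\mathbb R$ and $T$ is analytic on $\Gamma\times\mathcal Z\times\mathbb R$. Each $T_\gamma(z,\cdot)$ maps $\mathbb R$ onto $\mathbb R$, with $\partial_eT>0$. For each $\gamma$, neither $\partial_zT_\gamma$ nor any $\partial_aT_\gamma$ with $a\ne0$ vanishes identically.

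Fix $\theta$ and put $F(z,e)=\beta z+s(T_\gamma(z,e))$, so that $z_{t+1}=F(z_t,\varepsilon_t)$.

ASSUMPTION B There are nondegenerate compact intervals $\mathcal Z_0\subset\mathcal Z$ and $\mathcal E$ such that $F(\mathcal Z_0\times\mathcal E)\subset\mathcal Z_0$, and $0<|\partial_zF|<1$ and $\partial_eF\neq0$ on $\mathcal Z_0\times\mathcal E$.

This holds as soon as the conditions on the derivatives hold at one *rest point*, that is, one solution of $F(z,e)=z$. It is automatic if $s(y)=y^2$, $0<\beta<1$, $\mathcal Z=(0,\infty)$, and Assumption A extends to $z=0$. Indeed, at rest points with $z\downarrow0$ we have $y^2=(1-\beta)z\downarrow0$, so $\partial_zF\to\beta$ while $\partial_eF\ne0$.

A *test density* is a density $g$ supported in $\mathcal E$ with $\sqrt g\in C^1(\mathbb R)$. We give these densities the topology in which $\sqrt g$ and $(\sqrt g)'$ converge in $L_2$. For each of them (2.1) has a bounded stationary solution.

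To describe the scores, let $\dot z_{t+1}=\beta\dot z_t+z_t$ and $x_t=(z_t,\dot z_t)$. For a direction $c=(a,b)\in\mathbb R^k\times\mathbb R$ define

$$v_a=\frac{\partial_aT}{\partial_eT},\qquad w=\frac{\partial_zT}{\partial_eT},\qquad V_c(x,e)=v_a(z,e)+b\,\dot z\,w(z,e). \tag{2.3}$$

The derivative of the residual in the direction $c$ is $-V_c(x_t,\varepsilon_t)$. With $L_gu=-(ug)'/g$, the score and the efficient score are

$$\dot l_c=\{L_gV_c(x_t,\cdot)\}(\varepsilon_t),\qquad l_c^*=\dot l_c-E(\dot l_c\mid\varepsilon_t). \tag{2.4}$$

They define the information forms $I(c)=E\dot l_c^{\,2}$ and $I^*(c)=E(l_c^*)^2$, which we identify with their matrices. Call an absolutely continuous density *regular* if there is a stationary solution with $x_t$ a function of the past innovations, and $I$ is finite and nonsingular. Test densities are regular by Lemma A.1.

Let $\ell$ be a linear functional on $\mathbb R^{k+1}$, such as the derivative of a function of $\theta$. Its variance bounds with $g$ known and with $g$ unknown are

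$$B(\ell)=\sup\{\ell(c)^2:I(c)\le1\},\qquad B^*(\ell)=\sup\{\ell(c)^2:I^*(c)\le1\}.$$

We call $\ell$ *adaptive at $g$* if $B^*(\ell)=B(\ell)$.

This equality is necessary for the existence of an adaptive estimator. To see this at a test density, consider submodels with innovation density $g(1+\tau\chi)$, where $\chi$ is smooth and centered. The conditional root densities are differentiable in $L_2$, uniformly in the bounded state. The scores are bounded martingale differences whose averaged products converge. Hence these submodels are locally asymptotically normal [Swensen (1985), Lemma 1], and by the Convolution Theorem of Hájek (1970) no estimator that is regular in all of them has asymptotic variance below $B^*(\ell)$.

A direction $a\in\mathbb R^k$ is *static* if $v_a(z,e)$ does not depend on $z$. To first order, such a direction only transforms the innovation. Let $\mathcal S$ be the space of static directions, also viewed as a subspace of $\mathbb R^{k+1}$, and put

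$$\mathcal U=\{v_a:a\in\mathcal S\},\qquad d=k-\dim\mathcal S.$$

The elements of $\mathcal U$ are functions of $e$ alone. Including $\beta$, the model has $d+1$ *dynamic parameters*. In (2.2) the static parameters are $\mu$ and $\sigma$, $\mathcal U=\operatorname{span}\{1,e\}$, and $d=1$. We do not standardize $g$. In (2.2) this leaves the set of possible laws of the data unchanged.

ASSUMPTION C There is an $e\in\mathbb R$ such that $v_a(\cdot,e)$ is constant only if $a\in\mathcal S$.

The function $T_\gamma(\cdot,e)$ is a conditional quantile curve. Assumption C says that one such curve identifies $\gamma$ to first order, up to static directions and the level of the quantile. It amounts to the nonvanishing of a determinant that is analytic in $e$, so it then holds for all $e$ outside a discrete set.

The property behind the result of DK(1997) is

$$v_a(z,\cdot)\in\mathcal U\ \text{ and }\ w(z,\cdot)\in\mathcal U\qquad\text{for all }a\in\mathbb R^k,\ z\in\mathcal Z. \tag{2.5}$$

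It says that every score is a combination of scores of static parameters, with weights that depend on the past only.

**Theorem 2.1 (All or nothing)** *Let Assumptions* A–C *hold at* $\theta$.

(i) *If* (2.5) *holds, then at every regular density the adaptive functionals are exactly those that vanish on* $\mathcal S$.

(ii) *If* (2.5) *fails and* $d\neq1$*, then for every* $\ell\ne0$ *the test densities at which* $\ell$ *is adaptive form a nowhere dense set.*

(iii) *If* (2.5) *fails and* $d=1$*, then no two linearly independent functionals are adaptive at all test densities.*

Part (i) is the orthogonality argument of DK(1997). Parts (ii) and (iii) are its converse. They do not depend on the coordinates chosen for $\theta$, so no reparametrization can circumvent them. Example IV in Section 4 shows that the distinction between (ii) and (iii) is needed.

The proof uses the two roles played by $g$. It determines the law of the state, and it weights the information carried by different values of the innovation. A narrow spike of small mass changes the weights while hardly changing the law. In this way all information can be placed on one quantile curve. We then let the innovations concentrate near a rest point, where adaptivity becomes a statement about orthogonal polynomials.

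## 3 Adaptive Models.

At a single parameter value, (2.5) is a linear condition and $\mathcal U$ may have any dimension. On an open parameter set it is much more restrictive.

Regard functions of $e$ as vector fields on the line, with bracket $[u,\tilde u]=u\tilde u'-\tilde uu'$. A field is *complete* if its flow exists for all time. Let $\mathfrak g_\gamma$ be the Lie algebra generated by the fields

$$w(z,\cdot),\qquad v_a(z,\cdot)-v_a(\tilde z,\cdot),\qquad z,\tilde z\in\mathcal Z,\ a\in\mathbb R^k. \tag{3.1}$$

The space $\mathcal S_\gamma$ is the kernel of the Gram matrix of the functions $\partial_zv_a$ on a compact rectangle. This matrix is analytic in $\gamma$, so $\dim\mathcal S_\gamma$ is locally constant on an open dense subset of $\Gamma$. We call the points of this subset *generic*.

**Theorem 3.1 (Classification)** *Let Assumption* A *hold, and let* (2.5) *hold in a neighborhood of a generic point. Then the following is true near that point.*

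(i) *There are analytic coordinates* $\gamma=(\nu,\eta)$ *such that, at every regular density, the adaptive functionals are exactly the linear combinations of the differentials of* $\nu$ *and* $\beta$.

(ii) *The algebra* $\mathfrak g_\gamma$ *is contained in* $\mathcal U_\gamma$*, consists of complete fields, and has dimension* 1, 2, *or* 3. *If* $u_1,u_2,\dots$ *is a basis, then*

$$l^*_c=\sum_j\{W_{cj}(x_t)-EW_{cj}(x_t)\}\,L_gu_j(\varepsilon_t)$$

*for certain functions* $W_{cj}$.

(iii) *Let* $J$ *be a component of the complement of the discrete set of common zeros of* $\mathfrak g_\gamma$*. There are increasing analytic maps* $\Phi$ *and* $K$*, not depending on* $z$*, such that for* $e\in J$

$$T_\gamma(z,e)=\begin{cases}\Phi\big(m(z)+K(e)\big)&\text{if }\dim\mathfrak g_\gamma=1,\\ \Phi\big(m(z)+\sigma(z)K(e)\big)&\text{if }\dim\mathfrak g_\gamma=2,\\ \Phi\big(M_z(K(e))\big)&\text{if }\dim\mathfrak g_\gamma=3.\end{cases} \tag{3.2}$$

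*Here* $\sigma(z)>0$*, and* $M_z$ *is an increasing bijection of* $\mathbb R$ *such that* $\tan\{M_z(u)/2\}$ *is a Möbius function of* $\tan(u/2)$.

Theorems 2.1 and 3.1 combine to give the converse announced in the title.

**Corollary 3.2** *Let Assumptions* A–C *hold, with* $d\ge2$*, on an open set of parameters. Suppose that some differentiable function of* $\theta$ *has a derivative that is nonzero and adaptive at all test densities throughout this set. Then the conclusions of Theorem* 3.1 *hold at all its generic points. For* $d=1$ *the same is true given two such functions with linearly independent derivatives.*

All three types occur. Let $G$ be the group of translations, of increasing affine maps, or of the maps $M$ in (3.2). Take

$$T_{\nu,\eta}(z,\cdot)=M_{\nu,z}\circ N_\eta,$$

where $M_{\nu,z}$ is any analytic family in $G$ and $\eta\mapsto N_\eta$ is a chart of $G$. The fields $v_a(z,\cdot)$ and $w(z,\cdot)$ lie in the Lie algebra of $G$, which is spanned by the static fields of $\eta$. Hence (2.5) holds.

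The third type has no room for an ordinary scale parameter. By Lemma A.4, if $\mathfrak g_\gamma$ contains the scale field $u(e)=e$, then it is contained in $\operatorname{span}\{1,e\}$.

## 4 Examples and Two Extensions.

In I–III we take $s(y)=y^2$, $0<\beta<1$, and $\omega,\alpha>0$, so that Assumption B holds. Write $h=\omega+\alpha z$.

I. In (2.2), both $v_\alpha(z,\cdot)$ and $w(z,\cdot)$ are multiples of $\mu+\sigma e$. So (2.5) holds and $\dim\mathfrak g_\gamma=1$. On either side of the zero of this field, (3.2) expresses GARCH as a location model for $\log|y_t|$.

II. Consider $T=m+h^{1/2}e$, with $\gamma=(m,\omega,\alpha)$. Then $\mathcal U=\operatorname{span}\{e\}$ and $d=2$. Assumption C holds because $1$, $h^{-1/2}$, and $h^{-1}$ are linearly independent. Since $v_m(z,\cdot)=h^{-1/2}$ is not in $\mathcal U$, no parameter is adaptive at all densities, not even $\beta$. For $T=m+h^{1/2}(\mu+e)$, on the other hand, $\mathcal U=\operatorname{span}\{1,e\}$ and (2.5) holds. Thus the in-mean term used by DK(1997) decides between nothing and everything.

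III. Let the skewness vary with the volatility:

$$T=h^{1/2}\sinh\Big(\frac{\tau z}{1+z}+\varphi_\eta(e)\Big),\qquad\tau\neq0.$$

Here $\{\varphi_\eta\}$ is any finite-dimensional analytic family of increasing diffeomorphisms of $\mathbb R$ with linearly independent $\eta$-derivatives. Put $\xi=\varphi_\eta(e)$. Up to a static term,

$$\varphi_\eta'(e)\,v_a(z,e)=\frac{a_\omega+a_\alpha z}{2h}\tanh\Big(\frac{\tau z}{1+z}+\xi\Big)+\frac{a_\tau z}{1+z}.$$

The hyperbolic tangent here is not a rational function of $z$. So the right-hand side is constant in $z$ only if $a_\omega=a_\alpha=a_\tau=0$, and Assumption C holds with $d=3$. Distinct translates of $\tanh$ have distinct poles and are linearly independent, so (2.5) fails. Whatever family $\varphi_\eta$ is chosen, no parameter is adaptive at all densities. If $\tau$ is known to be zero, this is a GARCH model and both $\alpha/\omega$ and $\beta$ are adaptive.

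IV. Take $T=\alpha z+e$ and $s(y)=y$, with $\alpha\ne0$ and $0<|\alpha+\beta|<1$. This is ARMA(1,1) without intercept. Here $\mathcal U=\{0\}$, $d=1$, and (2.5) fails. At test densities $I^*$ is a multiple of a matrix $R$ that does not depend on $g$. The direction $c_0$ with $V_{c_0}=z-(1-\beta)\dot z$ has $EV_{c_0}=0$, so $I(c_0)=I^*(c_0)$. Hence $\ell(c)=c_0'Rc$ is adaptive at every test density.

The all-or-nothing property also holds in regression, and there it has no exception. Let $y=T_\gamma(z,\varepsilon)$, where the covariate $z$ is independent of $\varepsilon$ and lies in a connected open subset of a Euclidean space. Define $v_a$, $\mathcal S$, $\mathcal U$, and the information bounds as before, omitting $\beta$.

**Theorem 4.1 (Regression)** *Let Assumptions* A *and* C *hold, omitting the conditions on* $s$ *and* $\partial_zT$*. Suppose that some* $\ell\neq0$ *is adaptive whenever the covariate law has finite support,* $g$ *has compact support with* $\sqrt g\in C^1$*, and* $I$ *is nonsingular. Then* $v_a(z,\cdot)\in\mathcal U$ *for all* $a$ *and* $z$*, and every functional that vanishes on* $\mathcal S$ *is adaptive.*

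*If this is so in a neighborhood of a generic point, then the fields* $v_a(z,\cdot)-v_a(\tilde z,\cdot)$ *generate a Lie algebra of dimension at most three contained in* $\mathcal U$.

For dynamics of arbitrary order, the bound of three persists if the nuisance parameter enters as in DK(1997), by transforming the innovation. Let a model with parameter $\nu$ be driven by $\xi_t=\varphi_\eta(\varepsilon_t)$, with $\varphi_\eta$ as in III. Fix $\nu$ and a compactly supported density $f$ of $\xi_t$ with $\sqrt f\in C^1$. For each $\eta$, let $g_\eta$ be the corresponding density of $\varepsilon_t$.

Assume that the score of $\nu_i$ is $L_fV_i(\xi_t)$, where $V_i$ is a random $C^1$ function determined by the past of $\{\xi_t\}$. Assume also that the supremum of $|V_i|+|V_i'|$ over the support of $f$ is square integrable. Put

$$\mathfrak h=\bigcap_\eta\operatorname{span}_j\{(\partial_{\eta_j}\varphi_\eta)\circ\varphi_\eta^{-1}\}.$$

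**Theorem 4.2 (Arbitrary memory)** *The efficient information for* $\nu$ *in the presence of* $\eta$ *is the same with* $g_\eta$ *known and unknown, for every* $\eta$*, if and only if each* $EV_i$ *agrees on* $\{f>0\}$ *with an element of* $\mathfrak h$*. The space* $\mathfrak h$ *is a Lie algebra of complete fields of dimension at most three. If it contains the scale field, then it is contained in the location-scale algebra.*

## 5 Conclusions.

For analytic models driven by one GARCH(1,1) type recursion, under local stability and quantile identification, the sufficient condition of DK(1997) is also necessary. One functional that is adaptive at all densities forces it, or two if there are exactly two dynamic parameters. On open parameter sets the condition leads, at generic points, to the three normal forms (3.2). Outside these forms one should aim at the semiparametric bound rather than the parametric one.

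The positive statements in this paper concern information bounds; we have not constructed estimators for the Möbius models. We have not classified the exceptional models with $d=1$, nor those that violate Assumption C. For recursions of higher order we have proved only Theorem 4.2, and not the all-or-nothing property.

## A Appendix.

Fix $\theta$. Under Assumption B, the stationary state $x_t$ is a continuous function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)\in\mathcal E^{\mathbb N}$. Changing the innovations beyond lag $j$ changes $x_t$ by at most $C\rho_0^j$, for some $\rho_0<1$. Consequently, expectations $E_Q$ of continuous functions of $x_t$ are defined for every innovation law $Q$ on $\mathcal E$ and are weakly continuous in $Q$.

Each $e_*$ in the interior of $\mathcal E$ has a unique rest point $z_*\in\mathcal Z_0$. Since $\partial_eF\ne0$, these points fill an open interval. Put $\dot z_*=z_*/(1-\beta)$.

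Let $\mathcal D$ be a complement of $\mathcal S$ in $\mathbb R^k$ and let $\mathcal C=\mathcal D\times\mathbb R$. The letter $\lambda$ denotes a finite linear combination of point evaluations in the variable $e$ that annihilates $\mathcal U$. Since $\mathcal U$ is finite-dimensional, a function belongs to $\mathcal U$ if and only if every such $\lambda$ annihilates it. For $c\in\mathcal C$ define

$$m_Q(c)=E_Q\,\lambda V_c(x_t,\cdot),\qquad C_{Q,e}(c)=\operatorname{Var}_QV_c(x_t,e).$$

Inverses of $I^*$ and $C_{Q,e}$ are taken on $\mathcal C$. For a test density with $p=\sqrt g$, and with $\tilde V_c=V_c-E_gV_c$, we have

$$I_g^*(c)=E_g\int\{\partial_e\tilde V_c(x_t,e)\,p(e)+2\tilde V_c(x_t,e)\,p'(e)\}^2de. \tag{A.1}$$

In particular, $I_g^*$ is continuous in $g$.

**Lemma A.1** *At a test density,* $I$ *is nonsingular and* $I^*$ *has kernel* $\mathcal S$*. If* $\ell\ne0$ *is adaptive at* $g$*, then* $\ell$ *vanishes on* $\mathcal S$ *and, for every* $\lambda$,

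$$m_g\big((I_g^*)^{-1}\ell\big)=0. \tag{A.2}$$

PROOF: If $u$ is analytic and $L_gu=0$ a.s., then $ug$ is constant. It is zero because $g$ has compact support, so $u\equiv0$.

Given $x_{t-2}$, the map $(\varepsilon_{t-2},\varepsilon_{t-1})\mapsto(\dot z_t,z_t)$ has a triangular Jacobian whose diagonal entries are values of $\partial_eF$. Hence $x_t$ has a Lebesgue density. By analyticity, $I^*(c)=0$ therefore implies that $V_c(x,\cdot)$ does not depend on $x$. Since $w\not\equiv0$, this means $c\in\mathcal S$. Conversely, $l^*_c=0$ for $c\in\mathcal S$. In the same way, $I(c)=0$ implies $V_c\equiv0$ and hence $c=0$.

If $\ell$ is adaptive, then $B^*(\ell)<\infty$, so $\ell$ vanishes on $\mathcal S$. Let $c$ minimize $I$ subject to $\ell(c)=1$. Then

$$1/B^*(\ell)\le I^*(c)\le I(c)=1/B(\ell),$$

with equality throughout. The first equality shows that $c$ is, modulo $\mathcal S$, a nonzero multiple of $(I^*)^{-1}\ell$. The second shows that $L_gE_gV_c=0$, so that $E_gV_c\equiv0$. Applying $\lambda$ gives (A.2). □

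**Lemma A.2** *If* (A.2) *holds on a nonempty open set of test densities, then it holds at all test densities. In that case*

$$m_Q\big(C_{Q,e}^{-1}\ell\big)=0 \tag{A.3}$$

*for every law* $Q$ *on* $\mathcal E$ *and every interior point* $e$ *of* $\mathcal E$ *for which* $C_{Q,e}$ *is positive definite.*

PROOF: Let $g_0$ lie in the open set, let $g_1$ be any test density, and put $g_\tau=(1-\tau)g_0+\tau g_1$. With $p_i=\sqrt{g_i}$, Cauchy–Schwarz gives

$$\{(\sqrt{g_\tau})'\}^2\le(1-\tau)(p_0')^2+\tau(p_1')^2.$$

Since $p_i'=0$ wherever $p_i=0$, it follows that $g_\tau$ is a test density and is continuous in $\tau\in[0,1]$.

Fix $\tau_0\in(0,1)$ and $\delta<1/2$ with $(1+\delta)\rho_0<1$. For complex $\tau$ near $\tau_0$ we have $|g_\tau-g_{\tau_0}|\le\delta g_{\tau_0}$. Let $H$ be a Lipschitz function of $x_t$, and let $H_j$ be its value when the innovations beyond lag $j$ are replaced by a fixed point of $\mathcal E$. The integral of $H_j-H_{j-1}$ against $g_\tau^{\otimes j}$ is a polynomial in $\tau$, bounded by $C\{(1+\delta)\rho_0\}^j$. Summing over $j$ shows that $E_{g_\tau}H$ extends holomorphically to a neighborhood of $\tau_0$.

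This applies to $m_{g_\tau}$. It also applies, with bounds uniform in $e\in\mathcal E$, to the variances and the covariance of $V_c(x_t,e)$ and $\partial_eV_c(x_t,e)$. In (A.1) these are integrated against $g_\tau$, $g_\tau'$, and $(g_\tau')^2/g_\tau$, which are holomorphic in $\tau$ with integrable bounds. So the left-hand side of (A.2) is analytic on $(0,1)$ and continuous on $[0,1]$. It vanishes near $0$, and therefore at $1$.

For the second assertion, choose test densities $q_n^2$ converging weakly to $Q$. Choose test densities $k_n^2$ whose supports shrink to $e$ so fast that $\|k_n'\|_2\ge n^2(1+\|q_n'\|_2)$. Here $q_n,k_n\ge0$. Let $p_n$ be $q_n+k_n/n$, normalized in $L_2$, and put $J_n=4\|p_n'\|_2^2$.

Then $J_n\to\infty$, the densities $g_n=p_n^2$ converge weakly to $Q$, and the densities $4(p_n')^2/J_n$ converge weakly to the point mass at $e$. By (A.1), $I^*_{g_n}/J_n\to C_{Q,e}$. Also $m_{g_n}\to m_Q$. Multiply (A.2) by $J_n$ and pass to the limit. □

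The next lemma concerns the linearized model. Let $0<|\rho|<1$ and $d\ge2$. For bounded centered i.i.d. $\zeta_t$, let $(Z,\dot Z)$ have the stationary law of

$$Z_{t+1}=\rho Z_t+\zeta_t,\qquad\dot Z_{t+1}=\beta\dot Z_t+Z_t.$$

Put $\vartheta_j=\rho^{j-1}/(1-\beta\rho^{j-1})$ and $Y=\dot Z-\vartheta_2Z$. Note that $\vartheta_j\ne\vartheta_2$ for $j\ge3$. Consider the minimization of

$$\operatorname{Var}\{P(Z)+p_*Y\},\qquad P(Z)=\sum_{i=1}^dp_iZ^i, \tag{A.4}$$

subject to either (a) $p_d=1$ or (b) $p_*=1$.

**Lemma A.3** *Under either constraint, and for each* $r\in\{2,\dots,d\}$*, the law of* $\zeta_t$ *can be chosen such that* (A.4) *is positive definite and the minimizer has* $EP^{(r)}(Z)\ne0$*. It can also be chosen such that* (A.4) *is positive definite and the minimizer has* $p_*\neq0$.

PROOF: The cumulants satisfy $\kappa_j(Z)=\kappa_j(\zeta)/(1-\rho^j)$. Let $\dot\kappa_j$ be the joint cumulant of $\dot Z$ and $j-1$ copies of $Z$. Stationarity gives $\dot\kappa_j=\rho^{j-1}\{\beta\dot\kappa_j+\kappa_j(Z)\}$, so $\dot\kappa_j=\vartheta_j\kappa_j(Z)$. Expanding $EYe^{uZ}/Ee^{uZ}$ in powers of $u$, we obtain for every polynomial $H$

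$$EYH(Z)=\sum_{j\ge3}(\vartheta_j-\vartheta_2)\,\kappa_j(Z)\,\frac{EH^{(j-1)}(Z)}{(j-1)!}. \tag{A.5}$$

Fix $j\in\{3,\dots,2d\}$. For all small $\kappa$ there is a bounded $\zeta$ such that $Z$ has variance one, $\kappa_j(Z)=\kappa$, and its other cumulants of orders $3,\dots,2d$ vanish. Indeed, Gaussian quadrature with $2d+1$ nodes reproduces the first $2d$ normal moments with positive weights. Since the Vandermonde matrix is invertible, every nearby moment vector is obtained by perturbing the weights.

The variance $\Delta=EY^2$ does not depend on $\kappa$. It is positive, because $\dot Z\neq0$ does not involve the most recent $\zeta$, whereas $Z$ does.

Let $H_i$ be the monic Hermite polynomials, evaluated at $Z$. By (A.5), the Gram matrix of $H_0,\dots,H_d,Y$ is $\operatorname{diag}(0!,\dots,d!,\Delta)+O(\kappa)$. So (A.4) is positive definite for small $\kappa$. Up to an additive constant and errors $O(\kappa^2)$ in the coefficients, the minimizers are

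$$\text{(a)}\ \ H_d-\sum_{i<d}\frac{EH_dH_i}{i!}H_i-\frac{EYH_d}{\Delta}Y,\qquad\quad\text{(b)}\ \ Y-\sum_{i\le d}\frac{EYH_i}{i!}H_i.$$

Moreover, $EH_i^{(r)}=r!\,1_{\{i=r\}}+O(\kappa)$, with no error if $i-r<j$.

Under (a) with $r=d$ we have $P^{(r)}=d!$. Under (a) with $r<d$, take $j=d+r$. Then $EH_dH_r=\kappa$, so $EP^{(r)}=-\kappa+O(\kappa^2)$. Under (b), take $j=r+1$. Then (A.5) gives $EP^{(r)}=-(\vartheta_{r+1}-\vartheta_2)\kappa+O(\kappa^2)$.

The last assertion is trivial under (b). Under (a), take $j=d+1$, which gives $p_*=-(\vartheta_{d+1}-\vartheta_2)\kappa/\Delta+O(\kappa^2)$. □

PROOF OF THEOREM 2.1: For (i), a functional that does not vanish on $\mathcal S$ has $B^*=\infty$. Under (2.5), each score is a combination of the static scores with weights depending on $x_t$. The weights are square integrable, because the static scores are linearly independent. Hence $E(\dot l_c\mid\varepsilon_t)=\dot l_{\tilde c}$ for some $\tilde c\in\mathcal S$, and $I^*(c)=I(c-\tilde c)$. So $B^*(\ell)=B(\ell)$ whenever $\ell$ vanishes on $\mathcal S$.

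For the converse, first suppose that $m_g=0$ for all test densities and all $\lambda$. Let $g$ tend to the point mass at $e_*$. This gives $\lambda v_a(z_*,\cdot)=0$ and $\dot z_*\lambda w(z_*,\cdot)=0$ on an interval of values $z_*$, and (2.5) follows by analyticity.

If $d=1$, then $\mathcal C$ has dimension two. By Lemma A.1, two independent functionals that are adaptive at all test densities force $m_g=0$. This proves (iii).

For (ii), suppose that the set of test densities at which $\ell\ne0$ is adaptive is not nowhere dense. By continuity and Lemmas A.1 and A.2, (A.2) holds at all test densities and (A.3) is available. We have to prove (2.5). If $d=0$, then (A.2) says that $m_g=0$ and we are done. So let $d\ge2$ and fix $\lambda$.

*Step 1: a differential operator.* Call an interior point $e$ of $\mathcal E$ admissible if Assumption C holds at $e$ and $w(\cdot,e)\not\equiv0$. All but finitely many interior points are admissible. Fix one. The space

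$$\mathcal A=\operatorname{span}\{1,\ v_a(\cdot,e):a\in\mathcal D\}$$

has dimension $d+1$. Define a linear map $\Lambda$ and a functional $\bar\ell$ on $\mathcal A$ by

$$\Lambda1=0,\qquad\{\Lambda v_a(\cdot,e)\}(z)=\lambda v_a(z,\cdot),\qquad\bar\ell(1)=0,\qquad\bar\ell(v_a(\cdot,e))=\ell(a,0).$$

The Wronskian of $\mathcal A$ is analytic and not identically zero. Away from its zeros, an element of $\mathcal A$ is determined by its derivatives of orders $0,\dots,d$ at one point. Hence there are meromorphic functions $t_i$ and $l_i$ such that

$$\Lambda f(z)=\sum_{i=1}^dt_i(z)f^{(i)}(z),\qquad\bar\ell(f)=\sum_{i=1}^dl_i(z)f^{(i)}(z),\qquad f\in\mathcal A. \tag{A.6}$$

If $\bar\ell\ne0$, then $l_d\not\equiv0$. Otherwise, differentiating the second identity would give a nontrivial linear differential equation of order at most $d$ with $d+1$ independent solutions.

If $\Lambda\ne0$, let $r$ be the largest index with $t_r\not\equiv0$.

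*Step 2: small innovations.* Choose a rest point $(z_*,e_*)$ such that $z_*\neq0$ and $z_*$ is not a zero of the Wronskian, of $w(\cdot,e)$, of $l_d$ (if $\bar\ell\ne0$), or of $t_r$ (if $\Lambda\neq0$). This excludes finitely many values of $z_*$. Put $\rho=\partial_zF(z_*,e_*)$, and let $Q_\delta$ be the law of $e_*+\delta\zeta_t/\partial_eF(z_*,e_*)$. By contraction, uniformly in the innovations,

$$z_t=z_*+\delta Z_t+O(\delta^2),\qquad\dot z_t=\dot z_*+\delta\dot Z_t+O(\delta^2).$$

For $1\le i\le d$, let $f_i\in\mathcal A$ satisfy $f_i(z)=(z-z_*)^i+O(|z-z_*|^{d+1})$. Let $c_i=(a_i,0)\in\mathcal C$ be such that $v_{a_i}(\cdot,e)-f_i$ is constant. With $w_*=w(z_*,e)$, put

$$c_*=w_*^{-1}\big[(0,1)-\{\vartheta_2w_*+\dot z_*\partial_zw(z_*,e)\}\,c_1\big].$$

Then $V_{c_*}(x_t,e)$ equals a constant plus $\delta Y+O(\delta^2)$. Introduce coordinates on $\mathcal C$ by

$$c=\sum_{i=1}^dp_i\delta^{-i}c_i+p_*\delta^{-1}c_*.$$

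In these coordinates $C_{Q_\delta,e}$ converges to (A.4) as $\delta\to0$.

If $\bar\ell\neq0$, then $\delta^d\ell(c)\to d!\,l_d(z_*)p_d$, because $d\ge2$. If $\bar\ell=0$, then $\delta\ell(c)=\ell(c_*)p_*$ with $\ell(c_*)\ne0$. Thus, whenever (A.4) is positive definite, a multiple $c(\delta)$ of $C_{Q_\delta,e}^{-1}\ell$ has coordinates converging to the minimizer of (A.4). The constraint is (a) in the first case and (b) in the second. By (A.3),

$$0=m_{Q_\delta}(c(\delta))=\sum_{i=1}^dp_i(\delta)\,\delta^{-i}E\Lambda f_i(z_t)+p_*(\delta)\,\delta^{-1}m_{Q_\delta}(c_*). \tag{A.7}$$

*Step 3: the order $r$ cannot exceed one.* For $1\le i,j\le d$,

$$\delta^{-i}f_i^{(j)}(z_t)=\delta^{-j}\Big\{\frac{d^j}{dZ^j}Z^i+O(\delta)\Big\}.$$

Also, $m_{Q_\delta}(c_*)$ is bounded. If $r\ge2$, insert (A.6) into (A.7), multiply by $\delta^r$, and let $\delta\to0$. This yields $t_r(z_*)EP^{(r)}(Z)=0$, which contradicts Lemma A.3.

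*Step 4: the order cannot be one.* Write $n_a(z)=\lambda v_a(z,\cdot)$. These functions do not depend on the choice of $e$. Suppose they are not all zero. By Step 3, for every admissible $e$,

$$n_a(z)=t_1(z;e)\,\partial_zv_a(z,e),\qquad a\in\mathcal D, \tag{A.8}$$

with $t_1(\cdot;e)\not\equiv0$. Hence, for $a,\tilde a\in\mathcal D$,

$$n_a(z)\,\partial_zv_{\tilde a}(z,e)=n_{\tilde a}(z)\,\partial_zv_a(z,e).$$

By analyticity this holds for all $z$ and all real $e$. Applying $\lambda$ gives $n_an_{\tilde a}'=n_{\tilde a}n_a'$, so the functions $n_a$ span a space of dimension one. Since $d\ge2$, there is a nonzero $a\in\mathcal D$ with $n_a\equiv0$. By (A.8), $v_a(\cdot,e)$ is then constant for admissible $e$, contrary to Assumption C. We conclude that $\Lambda=0$.

*Step 5: the direction of $\beta$.* Now (A.7) reduces to $p_*(\delta)m_{Q_\delta}(c_*)=0$. By Lemma A.3 we may choose $\zeta_t$ such that $p_*(\delta)$ has a nonzero limit. Therefore

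$$0=\lim_{\delta\to0}m_{Q_\delta}(c_*)=\dot z_*\,\lambda w(z_*,\cdot)/w_*.$$

This holds for all but finitely many $z_*$ in an interval, so $\lambda w(z,\cdot)=0$ for all $z$. Since $\lambda$ was arbitrary, Steps 4 and 5 prove (2.5). □

We use the following theorem of Lie (1880); see also Chapter 2 of Olver (1995). Consider a finite-dimensional Lie algebra of analytic vector fields on the line, near a point at which they do not all vanish. In a suitable local coordinate $u$, it is $\operatorname{span}\{1\}$, $\operatorname{span}\{1,u\}$, or $\operatorname{span}\{1,u,u^2\}$. The global version is classical too, and we include its short derivation.

**Lemma A.4** *Let* $\mathfrak g\ne\{0\}$ *be a finite-dimensional Lie algebra of complete analytic fields on* $\mathbb R$*, and let* $J$ *be a component of the complement of their common zeros. There is an increasing analytic diffeomorphism* $K:J\to\mathbb R$ *such that, in the coordinate* $u=K(e)$*, the algebra is*

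$$\operatorname{span}\{1\},\qquad\operatorname{span}\{1,u\},\qquad\text{or}\qquad\operatorname{span}\{1,\cos u,\sin u\}.$$

*If* $\mathfrak g$ *contains the field* $e\mapsto e$*, then* $\mathfrak g\subset\operatorname{span}\{1,e\}$.

PROOF: By Lie's theorem and analyticity, $\dim\mathfrak g\le3$. Choose $X\in\mathfrak g$ as follows. In dimension one, $X$ is any nonzero element. In dimension two, $X$ spans $[\mathfrak g,\mathfrak g]$. In dimension three, the map $[X,\cdot]$ has eigenvalues $0,\pm i$.

In each local normal form on $J$, the field $X$ is then a nonzero constant or a quadratic with negative discriminant. So $X$ has no zero in $J$, and we may take it positive there. By completeness, $K=\int de/X$ maps $J$ onto $\mathbb R$. In the new coordinate $[X,\cdot]$ is differentiation. The elements of $\mathfrak g$ therefore solve $f'=0$, $f''=0$, or $f'''+f'=0$, respectively.

For the last assertion, the bracket with $e\mapsto e$ multiplies the $n$th Taylor coefficient at zero by $n-1$. A finite-dimensional invariant space is therefore spanned by monomials. The field $e^n$ is complete only for $n\le1$. □

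PROOF OF THEOREM 3.1: Let $a$ and $b$ now denote analytic vector fields on $\Gamma$. We have $\partial_aT=v_a\partial_eT$ and $\partial_zT=w\,\partial_eT$. Comparing mixed derivatives gives

$$v_{[a,b]}=\partial_av_b-\partial_bv_a-[v_a,v_b],\qquad\partial_aw=\partial_zv_a+[v_a,w]. \tag{A.9}$$

If $a$ and $b$ are static, the first right-hand side does not depend on $z$, so $[a,b]$ is static. Near a generic point the spaces $\mathcal S_\gamma$ thus form an involutive analytic distribution. By Frobenius' theorem there are coordinates $(\nu,\eta)$ in which it is spanned by the $\partial/\partial\eta_j$. Part (i) now follows from the proof of Theorem 2.1(i), which did not use Assumptions B and C.

Call an analytic family of fields $X_\gamma(e)$ *covariant* if $\partial_aX=[v_a,X]$ for every static $a$. By the second identity in (A.9), $w(z,\cdot)$ is covariant for each fixed $z$. Apply the first identity to $\partial/\partial\eta_j$ and $\partial/\partial\nu_i$, and subtract its values at $z$ and $\tilde z$. This shows that $v_{\nu_i}(z,\cdot)-v_{\nu_i}(\tilde z,\cdot)$ is covariant. These families span the generators (3.1), and by (2.5) they take values in $\mathcal U_\gamma$.

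Let $X$ and $\tilde X$ be covariant families with values in $\mathcal U_\gamma$. By the Jacobi identity, $[X,\tilde X]$ is covariant. By Assumption A, $X=v_a$ and $\tilde X=v_b$ for unique analytic static vector fields $a$ and $b$. Then (A.9) gives

$$v_{[a,b]}=[X,\tilde X]-[\tilde X,X]-[X,\tilde X]=[X,\tilde X].$$

So the bracket also takes values in $\mathcal U_\gamma$. By induction, every element of $\mathfrak g_\gamma$ is the value at $\gamma$ of such a family. In particular $\mathfrak g_\gamma\subset\mathcal U_\gamma$, and $\mathfrak g_\gamma$ is finite-dimensional.

To prove completeness, let $X=v_a$ be such a family, and let $\gamma(\tau)$, $|\tau|<\tau_0$, be the integral curve of $a$ through $\gamma$. Since $\partial_aX=[X,X]=0$, the field $X$ is constant along this curve. The maps

$$\psi_\tau=T_{\gamma(\tau)}(z,\cdot)^{-1}\circ T_\gamma(z,\cdot)$$

are defined on all of $\mathbb R$ and satisfy $\partial_\tau\psi_\tau=-X\circ\psi_\tau$. So the integral curves of $X$ exist for $|\tau|<\tau_0$ from every starting point, and $X$ is complete.

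Lemma A.4 and $w\not\equiv0$ give the assertion on the dimension. For fixed $z_0$, the field $V_c(x,\cdot)-v_a(z_0,\cdot)$, with $c=(a,b)$ as in (2.3), lies in $\mathfrak g_\gamma$. Taking $W_{cj}(x)$ to be its coordinates gives the formula for $l_c^*$. This proves (ii).

Finally, the maps $\psi_z=T_\gamma(z,\cdot)^{-1}\circ T_\gamma(z_0,\cdot)$ solve $\partial_z\psi_z=-w(z,\psi_z)$, and $\psi_{z_0}$ is the identity. They fix the common zeros of $\mathfrak g_\gamma$ and hence preserve $J$. In the coordinate $u=K(e)$ of Lemma A.4, this differential equation takes one of the forms

$$u'=k_1(z),\qquad u'=k_1(z)+k_2(z)u,\qquad u'=k_1(z)+k_2(z)\cos u+k_3(z)\sin u.$$

The solution maps of the first two are translations and increasing affine maps. The third is a Riccati equation for $\tan(u/2)$, whose solution maps are Möbius transformations. The inverse maps are of the same types. Since $T_\gamma(z,\cdot)=T_\gamma(z_0,\cdot)\circ\psi_z^{-1}$, we obtain (3.2) with $\Phi=T_\gamma(z_0,\cdot)\circ K^{-1}$. □

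PROOF OF THEOREM 4.1: Fix $\lambda$ and a point $e$ as in Assumption C, and define $\mathcal A$ and $\Lambda$ as in Step 1 above. For $(z_0,\dots,z_d)$ in an open dense set, $\mathcal A$ has a basis $f_0,\dots,f_d$ with $f_i(z_j)=1_{\{i=j\}}$. Give these points positive probabilities $\pi_i$. The form $C(a)=\operatorname{Var}_\pi v_a(z,e)$ is then positive definite on $\mathcal D$.

For the spiked densities $g_n$ of Lemma A.2 we have $I^*_{g_n}/J_n\to C$. So, for large $n$, $I^*$ has kernel $\mathcal S$ and $I$ is nonsingular. The argument of Lemma A.1 shows that $\ell$ vanishes on $\mathcal S$, so that it defines a functional $\bar\ell\ne0$ on $\mathcal A$. It also gives (A.2), and hence (A.3) in the limit.

The direction $C^{-1}\ell$ corresponds to the centered function $\sum_i\bar\ell(f_i)f_i/\pi_i$. Thus (A.3) reads

$$\sum_{i,j}\frac{\pi_j}{\pi_i}\,\bar\ell(f_i)\,\Lambda f_i(z_j)=0$$

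for all positive $\pi$. It follows that $\bar\ell(f_i)\Lambda f_i(z_j)=0$ for $i\neq j$.

By Cramer's rule, the numbers $\bar\ell(f_i)$ are ratios of analytic functions of $(z_0,\dots,z_d)$. Permuting the points permutes these numbers. If one vanished identically, all would, contrary to $\bar\ell\ne0$. So, on an open dense set, $\Lambda f_i(z_j)=0$ for $i\ne j$. Since $\sum_if_i=1$ and $\Lambda1=0$, the same holds for $i=j$. Hence $\Lambda=0$, and $v_a(z,\cdot)\in\mathcal U$.

The remaining assertions follow from the proofs of Theorems 2.1(i) and 3.1(ii), with $w$ omitted. □

PROOF OF THEOREM 4.2: Put $u_{\eta j}=(\partial_{\eta_j}\varphi_\eta)\circ\varphi_\eta^{-1}$. The scores of $\eta$ are $L_fu_{\eta j}(\xi_t)$, and the conditional mean of the score of $\nu_i$ given $\xi_t$ is $L_fEV_i(\xi_t)$. The two efficient information matrices coincide if and only if each of these conditional means lies in the span of the scores of $\eta$.

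As in Lemma A.1, this means that $EV_i$ agrees on $\{f>0\}$ with an element of $\operatorname{span}_j\{u_{\eta j}\}$. Analytic fields that agree on $\{f>0\}$ are equal. So the element is the same for all $\eta$ and belongs to $\mathfrak h$. The converse is immediate.

If $X,\tilde X\in\mathfrak h$, there are analytic vector fields $a$ and $b$ on the $\eta$-space with $\partial_a\varphi=X\circ\varphi$ and $\partial_b\varphi=\tilde X\circ\varphi$. Then $\partial_{[a,b]}\varphi=[X,\tilde X]\circ\varphi$, so $[X,\tilde X]\in\mathfrak h$.

If $\eta(\tau)$ is an integral curve of $a$, then $\tau\mapsto\varphi_{\eta(\tau)}(e)$ is an integral curve of $X$. These curves start at every point of $\mathbb R$ and exist on a common time interval, so $X$ is complete. Lemma A.4 finishes the proof. □
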